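# Wait-Free Universality Takes Linear Space on Every Machine of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized compare-and-swap (GCAS) yields a wait-free universal construction with three shared objects and one response object per process. We show that no instruction set of bounded width removes this per-process cost. Machines of width $b$ include those with arbitrary read-modify-write instructions on $b$-bit words, and those with atomic transactions that read $b$ bits' worth of words and write anywhere. For each such machine and each even $r\ge 2\log n+4$, some type with $O(b+r)$-bit states and $O(r)$-bit operations and responses needs $\Omega(nr)$ bits of shared memory in every wait-free linearizable implementation for $n$ processes. The type is explicit when instructions access single words.

We also treat standard objects. Built from registers and GCAS objects of any size, an $r$-bit swap or fetch-and-add object needs $(n-1)(r-2)$ bits. With arbitrary instructions on single $w$-bit words, a queue, stack or priority queue of capacity at least $w+2$ over at least $n-1$ item values needs $(n-1)/(w+2)$ bits.

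## 1 Introduction

A *generalized compare-and-swap* (GCAS) compares the value of an object with an argument, using a comparator chosen by the caller. It overwrites the object if the comparison holds, and returns whether it did. Hadzilacos, Thiessen and Toueg introduced GCAS and used it, together with fetch-and-increment (F&I), in a wait-free universal construction [1, 2]. One GCAS object takes the place of the usual array of announced operations. All that still grows with the number of processes is the set of *response objects*, where helpers leave the results of other processes' operations.

If a slightly better instruction removes the announcements, can a still better one remove the responses? The classical space bound does not say. Fich, Hendler and Shavit [3] prove that many objects need $\Omega(n)$ base objects, but only for reads, writes and conditional primitives such as CAS. Inequality comparisons already fall outside that class [5]. The bounds of [4] for infinite arrivals and of [6] for bounded queues are also specific to CAS.

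In this paper, we prove space lower bounds that do not depend on what the instructions do. They hold for wait-free linearizable implementations for $n$ processes with unlimited local memory.

1. **Every machine of bounded width has a small type that needs linear space** (Theorem 3). This covers arbitrary read-modify-write instructions and bounded hardware transactions. Responses need only have $r\ge 2\log n+4$ bits, which can be far less than one instruction returns. The type depends on the machine and is obtained by counting. For single-word instructions we give an explicit one (Theorem 4).

2. **The response objects of [1] are necessary almost bit for bit** (Theorem 5). From GCAS and F&I objects of any size, an $r$-bit swap object with polynomial step complexity needs $(n-1)(r-O(\log n))$ bits in runs of polynomial length. In such runs the construction of [1] uses $(n+O(1))(r+O(\log n))$ bits.

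3. **Queues, stacks and priority queues need nearly linear space under arbitrary single-word instructions** (Theorem 6). With words of $w=O(\log n)$ bits, capacity $w+2$ and $n-1$ item values, they need $\Omega(n/\log n)$ bits. Their contents occupy only $O(\log^2 n)$ bits.

Standard techniques implement the types in the first result lock-free in $O(1)$ words and wait-free in $n+O(1)$ words, provided that the width is $O(1)$ words and version numbers do not overflow. Under these conditions, lock-freedom and wait-freedom are separated by a factor $\Theta(n)$ in space, even with bounded transactions (Corollary 15).

The closest earlier work is by Berger, Keidar and Spiegelman [7]. They prove that certain register emulations need storage linear in the number of readers, even over read-modify-write objects. They assume that each stored block belongs to one write, that readers store no blocks, and that a reader must obtain several blocks before it returns. Like them, we keep a process from learning a value it may return, and we suspend processes one after another. We make no assumption about encoding, and one instruction may reveal a whole response. Bounds for large registers built from small read/write registers appear in [8]. The necessity of helping is studied in [9, 10]; our bounds measure its cost in memory. The final counting steps adapt familiar arguments about static data structures, using random problems [11] and limited independence [12].

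## 2 Model Sketch

A *machine* consists of a set of *memory states* and a set of *instructions*. A memory state is a bit string, and its *size* is its length. An instruction $\iota$ atomically replaces the memory state $m$ by a function of $m$ and returns a result $\mathrm{res}_\iota(m)$.

The memory state includes all shared information, such as the state of an allocator or load-linked reservations. Any encoding may be used. For example, a dynamically allocated memory can be a list of address–value pairs. If the hardware is nondeterministic, we fix one of its behaviors. Logarithms are to base 2.

**Definition 1 (Width).** A machine has *width $b$* if all results are $b$-bit strings and there are at most $2^{2^b}$ distinct functions $\mathrm{res}_\iota$.

Width does not restrict how instructions modify memory. Any machine whose instructions, including operands, and results are encoded in $b$ bits has width $b$.

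Now consider all transactions that read at most $c$ adaptively chosen $w$-bit words, with $w$-bit addresses, and then write arbitrarily. We may assume that a transaction returns everything it read. Its result function is then a decision tree with at most $2\cdot 2^{(c-1)w}$ nodes, each labeled by an address. Such a tree is described by at most $2w\,2^{(c-1)w}\le 2^{cw}$ bits, so this machine has width $cw$.

A *word machine* has $W$ words of $w$ bits. Each instruction applies an arbitrary function to one specified word and returns the old value of that word.

There are $n\ge2$ asynchronous deterministic processes. A *step* is an invocation, an instruction or a response, and only instructions can change the memory. The *view* of a process is the sequence of its steps and their results. While an operation is pending, the view determines the next step.

All implementations are linearizable [14]: the complete operations of each finite run, together with some of the pending ones, can be ordered so as to respect real time and the type. An implementation is *wait-free* [13] if no process takes infinitely many steps in one operation. It is *lock-free* if infinitely many operations complete in every infinite run. Its *step complexity* $T$ is the supremum of the number of steps in an operation; we allow $T=\infty$. It *uses at least $M$ bits* if a memory state of size at least $M$ occurs in some run.

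An implementation for the infinite-arrival model of [1] is in particular one for $n$ processes. Our bounds therefore apply to it, in runs whose point contention never exceeds $n$.

## 3 The Hard Types and the Lower Bounds

Let $r\ge6$ be even and let $N=2^{r/2-2}$. Let $D=(\{0,1\}^r)^k$ for some $k\ge1$.

**Definition 2.** Given functions $h_1,\dots,h_N:D\to\{0,1\}^r$, the type $\mathcal T_h$ has states $(x,z,\mu)$ with $x,z\in D$ and $\mu\in\{\bot,1,\dots,N\}$. It has three operations.

- $\mathit{stage}(a)$ appends the $r$-bit block $a$ to $z$, drops the first block of $z$, and returns an acknowledgment.
- $\mathit{publish}()$ returns $\mu$, and sets $x:=z$ and $\mu:=\bot$.
- $\mathit{take}(p)$ returns $h_p(x)$. If $\mu=\bot$, it also sets $\mu:=p$.

States have at most $(2k+1)r$ bits, operations have $r+2$ bits, and responses have $r$ bits.

**Theorem 3.** *For every machine of width $b$ and every even $r\ge6$, there is a type $\mathcal T_h$ with states of at most $2b+7r$ bits and the following property. For all $2\le n\le 2^{r/2-2}$, every wait-free implementation of $\mathcal T_h$ for $n$ processes on this machine uses at least $(n-1)r/4-2$ bits.*

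**Theorem 4.** *Let $r\ge 6$ be even and $k=\lceil 2(w+2)/r\rceil$. Regard $x\in D$ as a polynomial of degree less than $k$ over $\mathrm{GF}(2^r)$, and let $h_p(x)=x(a_p)$ for distinct points $a_1,\dots,a_N$. For $2\le n\le 2^{r/2-2}$, every wait-free implementation of $\mathcal T_h$ for $n$ processes on a word machine has*
$$W\ \ge\ \frac{(n-1)\,r}{4(w+2)}.$$

The GCAS objects of [1] are wide enough to hold the entire state of the implemented object. The next theorem covers that case.

**Theorem 5.** *Let $r\ge2$. Consider a wait-free implementation for $n$ processes of an $r$-bit swap object, an $r$-bit fetch-and-add object, or a FIFO queue of $r$-bit items with capacity at least 2. Suppose that, for an integer $t\ge0$, each instruction has at most $2^t$ different results on the memory states that it changes. Then the implementation uses at least $(n-1)(r-t-2)$ bits.*

*For registers and GCAS objects of any size, with any comparators, the bound is $(n-1)(r-2)$. If F&I objects with fixed initial values are added and $T$ is finite, it is $(n-1)(r-O(\log nT))$.*

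These bounds do not arise from timestamps that grow forever. When $T$ is finite, they are attained in runs with $O(\lambda n^2T)$ operations, and the implementation need only be correct in such runs. Here $\lambda=k+1$ in Theorems 3 and 4, and $\lambda=2$ in Theorem 5.

A *bag of capacity $C$* stores a multiset. The operation $\mathit{insert}(a)$ returns *full* if there are $C$ items, and otherwise adds $a$ and returns *ok*. The operation $\mathit{remove}()$ deletes and returns some item, or returns *empty* if there is none. Queues, stacks and priority queues implement bags.

**Theorem 6.** *Consider a wait-free implementation for $n$ processes, on a word machine, of a bag with capacity at least $w+2$ and at least $n-1$ item values. Then $wW\ge (n-1)/(w+2)$.*

Unlike the first three theorems, Theorem 6 requires correctness in runs of every length.

We first explain the proof of Theorems 3–5 informally. A fast process keeps changing the object while slow processes try to perform one operation each. Suppose that a slow operation can take effect with many different responses that its owner cannot tell apart. Then the memory must remember the response for as long as the owner sleeps. We suspend the owner and repeat with another process.

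Otherwise, each view admits only a short list of responses, and the fast process can choose states that avoid these lists. A slow process escapes only through a single instruction that both changes the memory and nearly reveals its response. Wait-freedom forces a point at which all the slow processes are about to execute such instructions. At that point the memory must act as a lookup table for all their responses, and so it is again large.

## 4 Definitions and Basic Facts

Process $0$ is the *driver*, and processes $1,\dots,n-1$ are *clients*. We begin with the property shared by the types of Theorems 3–5.

**Definition 7.** Let $D$ be a finite set with $|D|\ge2$, and let $h_p$ be a function on $D$ for each client $p$. A deterministic type *presents $h$ to $v$ clients* if it has a state $\sigma_x$ for each $x\in D$, an operation $\mathit{take}_p$ for each client $p$, and a nonempty sequence of operations $\mathit{round}(x,x')$ for all $x\ne x'$, such that the following hold.

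1. Let $V$ be a set of at most $v$ clients. Apply $\mathit{round}(x,x')$ sequentially from $\sigma_x$, with $\mathit{take}_p$ inserted at most once for each $p\in V$, anywhere before the last operation. There is a *report*, determined by $V,x,x'$ and the responses to the round's own operations, such that:
   - if nothing was inserted, the report is $\bot$ and the final state is $\sigma_{x'}$;
   - otherwise, the report is a client $p$ whose take was inserted and returned $h_p(x)$.
2. For some $x_0\in D$, a sequential procedure $\mathit{reset}$ brings the object from any state to $\sigma_{x_0}$.

**Observation 8.** *The type $\mathcal T_h$ presents $h$ to any number of clients. Each type of Theorem 5 presents $h_p(x)=x$ on $D=\{1,\dots,2^r-1\}$ to one client.*

For $\mathcal T_h$, let $\sigma_x=(x,x,\bot)$ and $\mathit{take}_p=\mathit{take}(p)$. A round stages the $k$ blocks of $x'$ and publishes them. The report is the response to $\mathit{publish}$. A reset stages and publishes $x_0$.

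For the other types, $\sigma_x$ holds just the value $x$, and we use these operations.

| Type | take | $\mathit{round}(x,x')$ | reset |
|---|---|---|---|
| swap | swap$(0)$ | swap$(x')$ | swap$(x_0)$ |
| fetch-and-add modulo $2^r$ | add $1$ | add $x'-x$ | add $0$ to learn the value $y$, then add $x_0-y$ |
| queue | dequeue | enqueue $x'$, then dequeue | dequeue until empty, then enqueue $x_0$ |

In each row, the last operation of the round returns $x$ exactly when no take was inserted. An inserted take returns $x$.

Fix a wait-free implementation of a type that presents $h$ to $v$ clients. We use two kinds of runs, defined together.

**Definition 9 (Settled runs and trials).** The run in which the driver performs a reset alone is *settled*. It has *depth* 0 and no *frozen* clients.

A *trial* from a settled run $E$ is a continuation of $E$ with an associated set $V$ of at most $v$ clients that are not frozen. Each $p\in V$ invokes at most one operation, $\mathit{take}_p$. The trial has finitely many phases, and at most $nT$. In phase $i$, clients in $V$ take zero or more steps, and then the driver performs $\mathit{round}(x_{i-1},x_i)$ alone, for some $x_i\ne x_{i-1}$. Every round except possibly the last must report $\bot$.

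A trial is *quiet* if all its rounds report $\bot$. If its last round is $\mathit{round}(x,x')$ and reports $p$, the trial *serves $p$ with* $h_p(x)$. In that case, extend it by completing the other pending takes of $V$ one at a time, and then letting the driver perform a reset. The resulting run is settled. Its depth is one more than that of $E$, and its frozen clients are $p$ and those of $E$.

**Lemma 10.** *Let $\alpha$ be a possibly empty trial from a settled run $E$. Every linearization of every extension of $E\alpha$ has the following properties.*

1. *It begins with all the operations invoked in $E$, and these leave the object in state $\sigma_{x_0}$.*
2. *If $\alpha$ is quiet, no take of $\alpha$ precedes a driver operation of $\alpha$. In particular, no take of $\alpha$ has returned in $E\alpha$.*
3. *If $\alpha$ serves $p$ with $y$, then the take of $p$ precedes the last driver operation of $\alpha$ and has response $y$.*

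*Proof.* We first derive parts 2 and 3 from part 1. Operations invoked after $E\alpha$ follow the driver operations of $\alpha$. Starting after the operations of $E$, cut the linearization after the last operation of each round of $\alpha$. By Definition 7 and induction on $i$, the $i$th piece starts in $\sigma_{x_{i-1}}$, and it contains a take exactly when its report is not $\bot$. If the report is $p$, the piece contains the take of $p$ with response $h_p(x_{i-1})$. A take that returned in $\alpha$ did so before the last round began, so it lies in one of these pieces. This gives parts 2 and 3.

We prove part 1 by induction on the depth. It is immediate at depth 0. At greater depth, the take of the newly frozen client precedes the final reset, by part 3 for the previous settled run. The takes of earlier frozen clients precede it by part 1 for that run. All other operations invoked before the reset also returned before it. The reset ends in $\sigma_{x_0}$ and precedes every operation invoked later. $\square_{\text{Lemma 10}}$

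Fix an integer $K\ge1$. A settled run *forks* if there are $K$ trials from it that serve the same client with $K$ different values and leave that client with the same view.

**Lemma 11.** *If every settled run of depth less than $d$ forks, then $K^d$ settled runs of depth $d$ end in pairwise different memory states.*

*Proof.* Build a $K$-ary tree whose root is the settled run of depth 0. The children of a node are the settled runs obtained from the $K$ trials of one of its forks.

Take two leaves at depth $d$, and let $p$ be the client served at their lowest common ancestor. Since $p$ has been frozen ever since, it has the same view at both leaves. By Lemma 10, its take can return only $y$ after one leaf and only $y'\neq y$ after the other. If the two memory states were equal, $p$ running alone would return the same response after both. $\square_{\text{Lemma 11}}$

## 5 Proof of the Linear Lower Bounds

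All three linear bounds follow from one lemma, which assumes nothing about the machine.

**Lemma 12.** *Let $d,v\ge1$ and $d+v\le n$. For every wait-free implementation of a type that presents $h$ to $v$ clients, at least one of the following holds.*

**(A)** *At least $K^d$ different memory states occur.*

**(B)** *There are a set $V$ of $v$ clients and a value $x^*\in D$. For each $p\in V$ there are a step $\iota_p$, a set $L_p$, and a set $L_{p,\rho}$ for each result $\rho$. All these sets have fewer than $K$ elements. For each $x\ne x^*$, a memory state $m_x$ occurs such that either*

- **(B1)** *$h_p(x)\in L_p$ for some $p\in V$; or*
- **(B2)** *for every $p\in V$, the step $\iota_p$ is an instruction that changes $m_x$, and $h_p(x)\in L_{p,\rho}$ for $\rho=\mathrm{res}_{\iota_p}(m_x)$.*

*Proof.* By Lemma 11, we may assume that some settled run $E$ of depth less than $d$ does not fork. At least $n-d\ge v$ clients are not frozen in $E$. Let $V$ consist of $v$ of them.

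For a view $s$ of a client $p$, let $L(s)$ be the set of values with which $p$ is served in trials from $E$ that leave it with view $s$. Since $E$ does not fork, $|L(s)|<K$.

Let $\alpha$ be a quiet trial from $E$ with client set $V$. Let $x$ be the value installed by its last round, or $x_0$ if it is empty. Let $s_p$ be the view of $p$ after $E\alpha$. By Lemma 10, no take has returned, so every $p\in V$ has a next step, possibly its invocation. Call $\alpha$ *good* if:

- **(G1)** $h_p(x)\notin L(s_p)$ for every $p\in V$; and
- **(G2)** for some $p\in V$, the next step of $p$ after $E\alpha$ leaves the memory unchanged or gives $p$ a view $s'$ with $h_p(x)\notin L(s')$.

The empty trial is good. By Lemma 10, a client that has not invoked its take cannot be served, so its list is empty. An invocation leaves the memory unchanged.

> **Claim 12.1.** Let $\alpha$ be good, with fewer than $nT$ phases. Let $\beta$ be $\alpha$ followed by the step in (G2). For every $x'\ne x$, the trial $\beta\cdot\mathit{round}(x,x')$ is quiet.
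>
> *Proof.* Let $p$ be the client that took the step. Suppose that the round reports a client $u$. Then $h_u(x)$ belongs to the list of the view of $u$ after $\beta$. By (G1), that view differs from $s_u$, so $u=p$. By (G2), the step of $p$ therefore left the memory unchanged.
>
> Delete that step. The driver receives the same responses in $\alpha\cdot\mathit{round}(x,x')$, so this trial also serves $p$ with $h_p(x)$. It leaves $p$ with view $s_p$, contradicting (G1). $\square_{\text{Claim 12.1}}$

Start with the empty trial. Whenever one of the trials in Claim 12.1 is good, replace $\alpha$ by it and repeat. Each repetition adds one client step, and no take returns. If $T$ is finite, $nT$ repetitions would give some client more than $T$ steps. If $T=\infty$, infinitely many repetitions would give some client infinitely many steps in one operation. Both are impossible.

We therefore reach a continuation $\beta$, with last installed value $x^*$, such that for every $x\ne x^*$ the trial $\beta\cdot\mathit{round}(x^*,x)$ is quiet but not good. Let $m_x$ be its final memory state. The clients' views at the end of this trial do not depend on $x$.

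Let $L_p$ be the list of the view of $p$, and let $\iota_p$ be its next step. Let $L_{p,\rho}$ be the list of the view obtained by executing $\iota_p$ with result $\rho$; take it to be empty if $\iota_p$ is not an instruction. If the trial for $x$ violates (G1), then (B1) holds. If it violates (G2), then (B2) holds. $\square_{\text{Lemma 12}}$

Every run used in Lemmas 10–12 has at most $n$ trials, each with at most $nT$ rounds, at most $n$ takes and one subsequent reset. For the types of Observation 8 this is $O(\lambda n^2T)$ operations, as stated in Section 3.

Below we use the fact that fewer than $2^M$ bit strings have length less than $M$. In particular, if $2^M$ memory states occur, then one has size at least $M$.

### 5.1 Machines of bounded width

*Proof of Theorem 3.* Let $k=\lceil b/r\rceil+2$ and $K=2^{r/2}$. Then $|D|\ge2^{b+2r}$ and $(2k+1)r\le 2b+7r$.

A *pattern* consists of a nonempty set $V\subseteq\{1,\dots,N\}$ and the following data for each $p\in V$:

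- a result function $f_p$ of the machine;
- subsets $L_p$ and $L_{p,\rho}$ of $\{0,1\}^r$, for $\rho\in\{0,1\}^b$, each with fewer than $K$ elements.

The logarithm of the number of patterns is at most
$$N\bigl(1+2^b+2^r+2^{b+r}\bigr)\ \le\ 4N\,2^{b+r}\ =\ 2^{b+3r/2}\ \le\ |D|/8 .$$

A pattern *covers* $x\in D$ if either of the following holds:

- $h_p(x)\in L_p$ for some $p\in V$;
- some memory state $m$ of size less than $|V|r/2-2$ satisfies $h_p(x)\in L_{p,f_p(m)}$ for all $p\in V$.

Choose all the values $h_p(x)$ independently and uniformly. A fixed pattern covers a fixed $x$ with probability at most
$$N\,2^{-r/2}+2^{|V|r/2-2}\cdot 2^{-|V|r/2}=\tfrac12 .$$
These events are independent for different $x$. So the pattern covers all but at most one element of $D$ with probability at most $|D|\,2^{1-|D|}$. Since $|D|\ge2^{12}$, we have $2^{|D|/8}\,|D|\,2^{1-|D|}<1$. We can therefore fix $h$ so that every pattern leaves at least two elements uncovered. This choice depends only on the machine and $r$.

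Now take any wait-free implementation of $\mathcal T_h$ for $n\le N$ processes. Apply Lemma 12 with $d=\lceil n/2\rceil$ and $v=\lfloor n/2\rfloor$.

**Case (A).** Some memory state has size at least $dr/2\ge nr/4$.

**Case (B).** The lists and the result functions of the steps $\iota_p$ form a pattern. (If $\iota_p$ is not an instruction, choose $f_p$ arbitrarily.) Some $x\ne x^*$ is uncovered. It does not satisfy (B1), so it satisfies (B2). Because $x$ is uncovered, $m_x$ has size at least $vr/2-2\ge(n-1)r/4-2$. $\square_{\text{Theorem 3}}$

### 5.2 An explicit type for single-word instructions

*Proof of Theorem 4.* Apply Lemma 12 with $K=2^{r/2}$, $d=\lceil n/2\rceil$ and $v=\lfloor n/2\rfloor$. In case (A) we have $wW\ge nr/4$, which suffices.

Consider case (B). Each $h_p$ takes every value exactly $|D|/2^r$ times. So at most $vK|D|/2^r\le|D|/4$ polynomials satisfy (B1), and at least $3|D|/4-1>|D|/4$ satisfy (B2). In particular, every $\iota_p$ is an instruction.

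Suppose that $k$ of these instructions access the same word. On $m_x$ they all return the value $\rho$ of that word. If $x$ satisfies (B2), its values at the $k$ corresponding points lie in the lists $L_{p,\rho}$. These $k$ values determine $x$. Hence the number of polynomials satisfying (B2) is at most
$$2^wK^k=2^{w+kr/2}\le 2^{kr-2}=|D|/4,$$
a contradiction.

Thus $v\le(k-1)W$. Since $k-1<2(w+2)/r$ and $v\ge(n-1)/2$, the bound follows. $\square_{\text{Theorem 4}}$

### 5.3 GCAS objects of any size

*Proof of Theorem 5.* Apply Lemma 12 with $v=1$, $d=n-1$ and
$$K=\left\lceil\frac{2^r-2}{2^t+1}\right\rceil\ \ge\ 2^{r-t-2}.$$
Suppose that (B) holds with $V=\{p\}$. Each of the $2^r-2$ values $x\ne x^*$ lies in $L_p$, or in $L_{p,\rho}$ for a result $\rho$ that $\iota_p$ returns on a state that it changes. These sets have at most $(2^t+1)(K-1)<2^r-2$ elements in total, a contradiction. So (A) holds, and some memory state has size at least $(n-1)(r-t-2)$.

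A read never changes the memory. A write has only one result, and a GCAS that changes the memory returns true. For these instructions $t=0$.

Finally, the argument counts results only on the states $m_x$. When $T$ is finite, these states occur within $O(n^2T^2)$ steps. An F&I object therefore has $O(n^2T^2)$ possible values in them, so we may take $t=O(\log nT)$. $\square_{\text{Theorem 5}}$

The construction of [1] has $T=O(n)$ [2, Theorem 5]. For $n$ processes, its response objects can be allocated in advance and named by process identifiers. In runs of polynomial length, each of its $n+O(1)$ objects then holds timestamps and names of $O(\log n)$ bits. For swap, each response object also holds one $r$-bit value, and the other objects hold $O(r)$ bits in all. Its space is thus optimal within a factor $1+o(1)$ among GCAS and F&I implementations of polynomial step complexity, as $n$ and $r/\log n$ grow.

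**Remark 13 (Randomization).** Lemma 12, with $T=\infty$, also holds for implementations that are always linearizable and are wait-free with probability 1 against an adaptive adversary. Treat a coin flip as a step that leaves the memory unchanged. In Definition 9 and Lemma 11, choose coin outcomes for which the solo executions terminate. In Claim 12.1, keep the driver's coins fixed when deleting a step.

The adversary continues whenever some $x'$ gives a good trial for *every* outcome of its round. If it could always continue, some client would take infinitely many steps with probability 1. So it reaches a point where each $x'$ has an outcome that is not good, and this outcome defines $m_{x'}$. The bounds of Theorems 3–5 that do not mention $T$ follow unchanged.

## 6 Proof of the Lower Bound for Bags

The response to an insert carries almost no information. We instead force the memory to remember *whether* an insert has taken effect.

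*Proof of Theorem 6.* Let $k=w+1$, and name $n-1$ of the items after the clients. A *drain* is a solo sequence of removes that ends with the first response *empty*.

Unless stated otherwise, runs in this proof consist of complete drains by the driver and single steps of clients. Client $p$ performs only $\mathit{insert}(p)$. It invokes an insert only when it is *idle*: either it has never invoked one, or its latest insert has returned and a drain has followed.

The latest insert of $p$ is *delivered* if a remove has returned $p$ since its invocation. An insert that returns *ok* is delivered by the end of the next drain. So no copy of $p$ from an earlier insert remains when $p$ invokes a new one.

> **Claim 6.1.** If two runs end with the same memory state and the same view of $p$, then the latest insert of $p$ is delivered in both or in neither.
>
> *Proof.* Let $p$ run alone, finishing its insert if necessary and then performing a drain itself. It receives the same responses after both runs. If the insert was delivered, its response is *ok* and this drain does not return $p$. Otherwise, either its response is *full* or this drain returns $p$. $\square_{\text{Claim 6.1}}$

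For a set $F$ of clients, an extension is *$F$-free* if no member of $F$ takes a new step. Let $R(E,F)$ be the set of final memory states of the $F$-free extensions of $E$. Among all pairs satisfying
$$|R(E,F)|\le 2^{\,wW-|F|/k},\tag{1}$$
choose one with $|F|$ as large as possible. The empty run with $F=\emptyset$ shows that such pairs exist. Since $R(E,F)$ is nonempty,
$$|F|\le kwW.\tag{2}$$

Replacing $E$ by an $F$-free extension preserves (1). First extend $E$ so that as many latest inserts of $F$ as possible are delivered. Then complete the inserts of all other clients and drain. Now every client outside $F$ is idle, and no $F$-free extension of $E$ removes an item belonging to $F$.

A view $s$ of a client $p\notin F$ is *sure* if some $F$-free extension of $E$ leaves $p$ with view $s$ and its latest insert delivered. We next show that suspending a few clients cannot prevent such a delivery.

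> **Claim 6.2.** Let $G$ be an $F$-free extension of $E$ in which $p\notin F$ has a sure view. Let $U\ni p$ be a set of at most $k$ clients outside $F$. Then the latest insert of $p$ is delivered in some $(F\cup U)$-free extension of $G$.
>
> *Proof.* Suppose not, and let $G'$ witness that the view is sure. By Claim 6.1, the sets $R(G,F\cup U)$ and $R(G',F\cup\{p\})$ are disjoint. Both are subsets of $R(E,F)$, so one has at most half its size. The corresponding pair adds between 1 and $k$ clients to $F$, and hence satisfies (1). This contradicts the choice of $F$. $\square_{\text{Claim 6.2}}$

A client is *waiting* if its latest insert was invoked after $E$ and its view is not sure. In an $F$-free extension of $E$, a drain never removes the item of a waiting client.

Call an $F$-free extension of $E$ *light* if it ends with a drain and every drain after $E$ removes at most $k$ items.

> **Claim 6.3.** At the end of a light run, the insert of every waiting client is pending.
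>
> *Proof.* Fix a linearization. Every item present between two consecutive *empty* responses is removed by the drain that ends with the second. So after $E$ the bag holds at most $k$ items, which is less than its capacity. Any insert invoked after $E$ that has returned therefore returned *ok*. It is delivered because the run ends with a drain. If it is its owner's latest insert, the owner's view is sure. $\square_{\text{Claim 6.3}}$

Let $p_1,\dots,p_a$ be the clients outside $F$, and let $A_i=\{p_1,\dots,p_i\}$. We construct light runs $G_0=E,G_1,\dots,G_a$. In $G_i$, the clients of $A_i$ are waiting and $p_{i+1},\dots,p_a$ are idle.

Given $G_{i-1}$, let $\mathcal G_i$ be the set of its light $(F\cup A_{i-1})$-free extensions in which:

- $p_i$ has invoked exactly one insert since $G_{i-1}$ and is waiting;
- $p_{i+1},\dots,p_a$ are idle.

This set is nonempty. Let $p_i$ take only an invocation step, and then drain. The view of $p_i$ is not sure: deleting the invocation from a witnessing run would give a run that removes an item that is not in the bag. The drain removes nothing, because every client is in $F$, waiting or idle.

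Choose $G_i\in\mathcal G_i$ that has no extension in $\mathcal G_i$ with more steps of $p_i$. If there were no such run, then by Claim 6.3 we could build a run in which $p_i$ takes infinitely many steps in one insert.

Let $G=G_a$. For $B\subseteq A_a$, let $\mathit{fire}(B)$ consist of one step by each member of $B$, in decreasing order of index.

> **Claim 6.4.** If $|B|\le k$, every member of $B$ has a sure view after $G\cdot\mathit{fire}(B)$.
>
> *Proof.* Suppose that $p_i\in B$ does not. Members of smaller index move after $p_i$ and do not affect its view, so we may delete them from $B$.
>
> After $G\cdot\mathit{fire}(B)$, complete the inserts of $B\setminus\{p_i\}$ and drain. This drain removes at most $k$ items, since all clients outside $F\cup B$ are waiting. Next, for each $p_j\notin B$ with $j>i$, complete its insert and drain. Each of these drains removes at most one item.
>
> The resulting run is a light $(F\cup A_{i-1})$-free extension of $G_i$. In it, $p_i$ is still waiting and $p_{i+1},\dots,p_a$ are idle. It therefore belongs to $\mathcal G_i$. It contains one more step of $p_i$ than $G_i$ does, a contradiction. $\square_{\text{Claim 6.4}}$

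We now show that $a\le(k-1)W$. Assign each client of $A_a$ to the word accessed by its next step after $G$. If that step is a response, assign it to the first word. Suppose that a set $U$ of $k$ clients is assigned to one word.

Since $2^k>2^w$, there are distinct $B,B'\subseteq U$ such that $G\cdot\mathit{fire}(B)$ and $G\cdot\mathit{fire}(B')$ end in the same memory state. By symmetry, assume that there is a client $p\in B\setminus B'$.

By Claims 6.4 and 6.2, some $(F\cup U)$-free continuation $\gamma$ of $G\cdot\mathit{fire}(B)$ delivers the insert of $p$. The remove that returns $p$ lies in $\gamma$, because $p$ is waiting in $G$. The same continuation can follow $G\cdot\mathit{fire}(B')$, since the memory and all views outside $U$ agree. There it delivers the insert while $p$ still has its view from $G$. That view is therefore sure, although $p$ is waiting in $G$. This is a contradiction.

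Hence $a\le (k-1)W=wW$. Together with (2),
$$n-1=|F|+a\le(w+1)wW+wW=(w+2)\,wW. \qquad\square_{\text{Theorem 6}}$$

## 7 Matching Upper Bounds

For completeness, we show that the linear bound is tight and that lock-freedom avoids it. The algorithm uses standard ideas: cooperative updates [15], round-robin helping [13], and response objects as in [1].

**Proposition 14.** *Let $w$ be a multiple of 4. Consider a deterministic type whose state has $\ell$ fields. Suppose that each field, operation (including a dummy operation NOOP), response and process identifier fits in $w/4$ bits. In runs with at most $2^{w/4}-2$ operations, the type has a lock-free implementation from $2\ell+1$ CAS words of $w$ bits. It has a wait-free implementation with $n$ more words and step complexity $O(n\ell)$.*

*Proof.* A word $H$ holds a counter and the owner, sequence number and description of the last installed operation. Initially $H=(1,0,0,\mathit{NOOP})$. Two arrays $B_0$ and $B_1$ each have $\ell$ words of the form (tag, field). Initially $B_i$ holds the initial state, with all tags equal to $i$. The wait-free version also has a word $R_p$ for each process, initially $(0,\mathit{done},0)$.

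Process $p$ performs its $c$th operation $o$, where $c\ge1$, as follows. Lines marked LF or WF belong only to the lock-free or wait-free version.

```
 1 WF  R_p := (c, pending, o)
 2     loop
 3 WF    if R_p = (c, done, y) for some y then return y
 4       (t, u', c', o') := H
 5       read B_{(t-1) mod 2}; if some tag is not t-1, start the next iteration
 6       (σ, y') := apply o' to the state read on line 5
 7       for each j:  (τ, f) := B_{t mod 2}[j]
                      if τ < t then CAS(B_{t mod 2}[j], (τ, f), (t, σ[j]))
 8 LF    if CAS(H, (t, u', c', o'), (t+1, p, c, o)) then
                      return the response of o in state σ
 9 WF    CAS(R_{u'}, (c', pending, o'), (c', done, y'))
10 WF    u := t mod n; read R_u; if it is not pending, set u := p and read R_u
11 WF    if the last value read was (c'', pending, o'') then
                      CAS(H, (t, u', c', o'), (t+1, u, c'', o''))
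```

Let $\sigma_0=\sigma_1$ be the initial state. For $t\ge2$, let $\sigma_t$ result from applying to $\sigma_{t-1}$ the operation installed with counter $t$. Tags only increase, and the tags in $B_i$ have the parity of $i$. By induction, the following hold while the counter is $t$:

- all tags lie between $t-2$ and $t$, so those of $B_{(t-1)\bmod2}$ equal $t-1$;
- a word with tag $\tau$ holds its field of $\sigma_\tau$.

Indeed, a process that reads counter $t$ and passes line 5 computes $\sigma_t$. Its CAS on line 7 fails only if that tag has already risen to at least $t$. So all of $\sigma_t$ is stored before the counter advances. It also follows that line 5 restarts an iteration only if $H$ has changed.

In the lock-free version, linearize an operation at its successful CAS on line 8. Every unsuccessful iteration overlaps a change of $H$. The process that changes $H$ returns at its next step. As there are finitely many processes, this version is lock-free.

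In the wait-free version, an installed operation is marked done on line 9, with its correct response, before $H$ changes again. A process that succeeds on line 11 read its chosen operation as pending after all previously installed operations had been marked. So no operation is installed twice. An operation returns only after it is installed, and we linearize it at its installation.

After $p$ executes line 1, within $n$ increments the counter takes a value congruent to $p$ modulo $n$. The next increment installs the operation of $p$, unless it is already done. It is marked done before the increment after that. Every iteration of $p$ either overlaps a change of $H$ or finds $R_p$ done. Hence $p$ returns within $O(n)$ iterations. $\square_{\text{Proposition 14}}$

**Corollary 15.** *Fix integers $c\ge1$ and $e\ge2$. Let $n$ be sufficiently large, and let $w\ge4(e+3)\log n$ be a multiple of 8. Consider the machine with all transactions that read at most $c$ words of $w$ bits, and require correctness in runs with at most $2^{w/4}-2$ operations. Some type has a lock-free implementation from $O(1)$ CAS words, while its wait-free implementations with step complexity at most $n^e$ have optimal space $\Theta(n)$ words.*

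*Proof.* Apply Theorem 3 with $b=cw$ and $r=w/4-2$. For large $n$ we have $n\le2^{r/2-2}$. The lower bound of $\Omega(nw)$ bits uses runs with $O(n^{e+2})$ operations, which is at most $2^{w/4}-2$. The type has $O(1)$ fields of $w/4$ bits, so Proposition 14 gives both upper bounds. $\square_{\text{Corollary 15}}$

## 8 Conclusion

Stronger instructions can eliminate the announcement array of a wait-free universal construction, but no instruction set of bounded width eliminates its linear space. Either the memory keeps the responses of sleeping processes, or it keeps a table from which each of them can nearly read its response in one step.

Two questions remain. First, Theorem 4 gives an explicit hard type only for single-word instructions; is there one for transactions on a constant number of words? Second, for $w=\Theta(\log n)$, Theorem 6 leaves a factor $\Theta(\log^2 n)$ between its bound and one word per process. We do not know the exact space complexity of a wait-free bounded queue under arbitrary instructions.

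## References

[1] V. Hadzilacos, M. Thiessen, and S. Toueg, "Generalized compare and swap," arXiv:2410.19102, 2024.

[2] V. Hadzilacos, M. Thiessen, and S. Toueg, "Generalized compare-and-swap and space-efficient universal constructions for the infinite-arrival model," arXiv:2605.19237, 2026.

[3] F. E. Fich, D. Hendler, and N. Shavit, "On the inherent weakness of conditional primitives," *Distributed Computing*, vol. 18, no. 4, 2006.

[4] D. Bédin, F. Lépine, A. Mostéfaoui, D. Perez, and M. Perrin, "Wait-free CAS-based algorithms: The burden of the past," in *DISC*, 2021.

[5] T. Che, "Wait-free locks should not fear later arrivals," arXiv:2607.16571, 2026.

[6] V. Aksenov, N. Koval, P. Kuznetsov, and A. Paramonov, "Memory bounds for concurrent bounded queues," in *PPoPP*, 2024.

[7] A. Berger, I. Keidar, and A. Spiegelman, "Integrated bounds for disintegrated storage," in *DISC*, 2018. arXiv:1805.06265.

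[8] Y. Wei and Y. Yavari, "Upper and lower bounds on the space complexity of multi-word single-writer registers," arXiv:2608.19167, 2026.

[9] K. Censor-Hillel, E. Petrank, and S. Timnat, "Help!," in *PODC*, 2015.

[10] H. Attiya, A. Castañeda, and D. Hendler, "Nontrivial and universal helping for wait-free queues and stacks," in *OPODIS*, 2015.

[11] P. B. Miltersen, "The bit probe complexity measure revisited," in *STACS*, 1993.

[12] A. Siegel, "On universal classes of extremely random constant-time hash functions," *SIAM Journal on Computing*, vol. 33, no. 3, 2004.

[13] M. Herlihy, "Wait-free synchronization," *ACM TOPLAS*, vol. 13, no. 1, 1991.

[14] M. P. Herlihy and J. M. Wing, "Linearizability: A correctness condition for concurrent objects," *ACM TOPLAS*, vol. 12, no. 3, 1990.

[15] G. Barnes, "A method for implementing lock-free shared-data structures," in *SPAA*, 1993.
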